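# Robust Duality with Finitely Many Scenarios: A Moment Criterion for Rearrangement-Invariant Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

When uncertainty couples the components of a conic constraint, the value of a robust convex program need not be the dual value of any single scenario. We ask when a fixed finite number of scenarios restores exact duality for all convex programs that satisfy Slater's condition, depend affinely on the uncertain parameter and have a given constraint cone in $\mathbb R^m$. The decision and the parameter may both be infinite-dimensional. For weakly compact, convex, rearrangement-invariant uncertainty sets in $L^1[0,1]$ we give a complete answer. Such a number exists for every cone if and only if it exists for the second-order cone in $\mathbb R^3$, and this happens exactly when the support function of the set is determined by finitely many moments. If $q\ge2$ moments are needed, then $q$ is even and the optimal number for the worst cone is $(1+o(1))m^q/q!$ as $m\to\infty$. For the unit ball of $L^p$, $1<p\le\infty$, and $m\ge3$, this number is finite exactly when the conjugate exponent $q$ is an even integer, and it then equals $\binom{m+q-1}{q}-1$. In particular, $m(m+1)/2-1$ scenarios suffice for every ellipsoid. We prove an analogous criterion, without invariance, for convex bodies with analytic support function in separable reflexive spaces, and apply the results to best approximation.

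**Keywords.** Robust duality, uncertain conic programs, worst-case scenarios, rearrangement-invariant sets, moments, best approximation.

## 1 Introduction

Let $\mathcal U$ be an *uncertainty set*, by which we mean a nonempty, convex, weakly compact subset of a separable real Banach space $Z$. Let $C\ne\mathbb R^m$ be a closed convex cone in $\mathbb R^m$ with nonempty interior. We study the robust program

$$(RP)\qquad \inf\{f(x): x\in S,\ g_u(x)\in -C\ \ \forall u\in\mathcal U\}.$$

Here $S$ is a convex subset of a real vector space $X$, the function $f:X\to\mathbb R\cup\{+\infty\}$ is convex, and

$$g_u(x)=a(x)+\big(\langle b_1(x),u\rangle,\dots,\langle b_m(x),u\rangle\big),\qquad a(x)\in\mathbb R^m,\quad b_j(x)\in Z^*,$$

is $C$-convex in $x$ for each $u\in\mathcal U$. We call $(RP)$ a *Slater program over* $(\mathcal U,C)$ if some $x'\in S\cap\operatorname{dom}f$ satisfies $g_u(x')\in-\operatorname{int}C$ for all $u\in\mathcal U$. With $C^*$ the dual cone, the *optimistic dual with $k$ scenarios* is

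$$(ODP_k)\qquad \sup_{u_1,\dots,u_k\in\mathcal U,\ y^1,\dots,y^k\in C^*}\ \inf_{x\in S}\Big\{f(x)+\sum_{i=1}^k\langle y^i,g_{u_i}(x)\rangle\Big\}.$$

Its value never exceeds $\inf(RP)$. For a Slater program it is the supremum of the values obtained by enforcing only $k$ of the constraints.

For $k=1$, the identity $\inf(RP)=\max(ODP_1)$ is the principle "primal worst equals dual best" of Beck and Ben-Tal [2]; see also [7, 12, 18]. Boţ, Jeyakumar and Li [4] found a subdifferential condition equivalent to its validity for all linear perturbations of $f$ that attain their minimum. They verified the condition for best approximation in $L^2[0,1]$ under finitely many linear inequalities, each with its own uncertainty set.

Once two inequalities share a parameter, one scenario may be too few. The problem

$$\min\{\tfrac12(x_1^2+x_2^2): x_1\ge u,\ x_2\ge -u\ \ \forall u\in[-1,1]\}$$

has value $1$. A single scenario gives at most $\frac12$, whereas the pair $u=\pm1$ gives $1$. We therefore define $\kappa(\mathcal U,C)$ as the least $k$ such that

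$$\inf(RP)=\max(ODP_k)\quad\text{for every Slater program over }(\mathcal U,C),$$

with $\kappa(\mathcal U,C)=\infty$ if there is none. We write $\kappa_m(\mathcal U)$ for the supremum over all cones $C$ in $\mathbb R^m$ as above.

For a polyhedral cone, one scenario per facet is enough. Other bounds come from the theorems of Helly, Radon and Carathéodory. They grow with the number of decision variables [13], or with the number $d$ of uncertain parameters, like the bound $m(d+1)$ for $m$ scalar constraints in [17]. They give nothing when both the decision and the data are functions, as in the application in [4].

Our aim is to determine when $\kappa_m(\mathcal U)$ is finite. The main result, Theorem 8, does this for all rearrangement-invariant uncertainty sets in $L^1[0,1]$, with no smoothness assumption. It shows that

$$\kappa_m(\mathcal U)<\infty\ \ \forall m\iff\text{the support function of }\mathcal U\text{ is determined by finitely many moments},$$

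and that the number of moments is the growth exponent of $\kappa_m(\mathcal U)$. Among the unit balls of $L^p$, $1<p\le\infty$, only $p=2,\frac43,\frac65,\dots$ qualify, and for these we compute $\kappa_m$ exactly when $m\ge3$. Without invariance, we obtain necessary conditions for all infinite-dimensional symmetric sets, and a characterization for bodies with analytic support function in reflexive spaces. These are existence results: $(ODP_k)$ is in general nonconvex, and we make no claim about solving it efficiently.

The closest earlier work concerns optimal representations in projective tensor products. Their length was studied in [16]. Tensors without a finite, or without a countable, optimal representation are exhibited in [5, 10, 11]. Aliaga, Dantas, Guerrero-Viu, Jung and Roldán [1] observed that the duality map of $L^{2n}$ sends finite-dimensional subspaces into finite-dimensional subspaces, and that this fails in $L^3$. The same property underlies our upper bound for $L^p$ balls. Even exponents, and Carathéodory's theorem applied to powers of linear forms, are also familiar from isometric embeddings [6]. Our necessity proof uses an identity for ridge functions that goes back to Logan and Shepp [14]. To our knowledge, the two characterizations and the optimal scenario numbers are new.

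Section 2 reduces the problem to the convexity of a cone. Section 3 proves the moment criterion. Section 4 treats norm balls and sets without invariance, and Section 5 returns to best approximation.

## 2 Preliminaries: Scenario Cones and Rearrangements

For $w\in Z^*$, let $h(w):=\max_{u\in\mathcal U}\langle w,u\rangle$ be the *support function* of $\mathcal U$, and let $\mathcal U(w)$ be the set of maximizers. For $y\in\mathbb R^m$, $u\in Z$ and $b\in(Z^*)^m$, put

$$y\otimes u:=(y_1u,\dots,y_mu),\qquad [y,u]:=(y,y\otimes u),\qquad b\cdot y:=\sum_jy_jb_j.$$

Thus $[y,u]$ lies in $E:=\mathbb R^m\times Z^m$, and $(a,b)\in E^*$ takes the value $\langle a,y\rangle+\langle b\cdot y,u\rangle$ on it. The *scenario cones* are

$$T_k:=\Big\{\sum_{i=1}^k[y^i,u_i]:y^i\in C^*,\ u_i\in\mathcal U\Big\},\qquad T:=\operatorname{cl}\bigcup_kT_k.$$

Fix $e\in\operatorname{int}C$ and set $\omega(y,z):=\langle e,y\rangle$ on $E$. The sets $\{y\in C^*:\langle e,y\rangle\le c\}$ are compact. Hence $\{\tau\in T_k:\omega(\tau)\le c\}$ is weakly compact, being a weakly continuous image of a compact set. It follows that $T_k$ is weakly closed, and that $T_k$ is convex if and only if $T_k=T$. The base $\Delta:=\{\tau\in T:\omega(\tau)=1\}$ is the closed convex hull of $\Delta\cap T_1$, so it is weakly compact by Krein's theorem.

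**Proposition 1** *For each $k\ge1$, the assertions below are equivalent:*

(i) *$T_k$ is convex.*

(ii) *$\kappa(\mathcal U,C)\le k$.*

(iii) *$\inf(RP)=\sup(ODP_k)$ for every Slater program over $(\mathcal U,C)$ with $X=S=L^2[0,1]$, $f=\frac12\|\cdot-x_0\|^2$ and all $g_u$ continuous and linear.*

**Proof.** "(i) ⇒ (ii)." We may assume that $\inf(RP)$ is finite. Put $G(x):=(a(x),b(x))\in E^*$, so that $\langle G(x),[y,u]\rangle=\langle y,g_u(x)\rangle$. For $\tau\in T$, the function $\langle G(\cdot),\tau\rangle$ is a pointwise limit of convex functions. Hence

$$\phi(x):=\max_{\tau\in\Delta}\langle G(x),\tau\rangle=\max_{\tau\in\Delta\cap T_1}\langle G(x),\tau\rangle$$

is convex. The robust constraint reads $\phi(x)\le0$, and $\phi(x')<0$. So there is $\lambda\ge0$ with $\inf(RP)=\inf_S(f+\lambda\phi)$. Fan's minimax theorem [8] applies, since the function below is convex in $x$, and affine and weakly continuous in $\tau$ on the weakly compact convex set $\Delta$. It gives

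$$\inf(RP)=\max_{\tau\in\Delta}\ \inf_{x\in S\cap\operatorname{dom}f}\{f(x)+\langle G(x),\lambda\tau\rangle\}.$$

Since $\lambda\tau\in T=T_k$, this proves (ii). The implication "(ii) ⇒ (iii)" is immediate.

"(iii) ⇒ (i)." Choose a bounded sequence $(\varphi_j)_{j\ge0}$ in $E^*$ that separates points, with $\varphi_0=\omega$, and an orthonormal sequence $(\epsilon_j)_{j\ge0}$ in $L^2[0,1]$. Then $R\tau:=\sum_j2^{-j}\varphi_j(\tau)\epsilon_j$ defines a compact injective operator on $E$. Given $\tau\in T$, define a program by

$$\langle y,g_u(x)\rangle:=\langle R[y,u],x\rangle,\qquad f(x):=\tfrac12\|x-R\tau\|^2. \tag{1}$$

It is a Slater program, because $g_u(-\epsilon_0)=-e$. Every feasible $x$ satisfies $\langle R\tau,x\rangle\le0$, so $x=0$ is optimal. The dual objective at $\tau'\in T_k$ equals $\frac12\|R\tau\|^2-\frac12\|R\tau-R\tau'\|^2$. Therefore

$$\inf(RP)-\sup(ODP_k)=\tfrac12\operatorname{dist}(R\tau,RT_k)^2.$$

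If $\tau_j\in T_k$ and $R\tau_j\to R\tau$, then $\omega(\tau_j)$ is bounded. So $(\tau_j)$ has a weak cluster point in $T_k$, which equals $\tau$ by injectivity. Thus the program (1) has a positive gap whenever $\tau\notin T_k$. ■

**Lemma 2** *Let $\mathcal U$, $\mathcal V$ and $\mathcal U_j$ be uncertainty sets.*

(a) *If $\mathcal V$ is an affine image of $\mathcal U$, then $\kappa(\mathcal V,C)\le\kappa(\mathcal U,C)$. In particular, $\kappa$ does not depend on the ambient space.*

(b) *If $\mathcal U_j\subseteq\mathcal U$ and $\operatorname{dist}(u,\mathcal U_j)\to0$ for every $u\in\mathcal U$, then $\kappa(\mathcal U,C)\le\sup_j\kappa(\mathcal U_j,C)$.*

(c) *$\kappa_1(\mathcal U)=1$, and $\kappa_m(\mathcal U)$ is nondecreasing in $m$.*

**Proof.** We use Proposition 1. In (a), $T_k(\mathcal V)$ is a linear image of $T_k(\mathcal U)$. In (b), if the supremum is $k<\infty$, every element of any $T_N(\mathcal U)$ is a limit of elements of $T_N(\mathcal U_j)\subseteq T_k(\mathcal U_j)\subseteq T_k(\mathcal U)$. In (c), the first claim follows from the convexity of $\mathcal U$, and the second from replacing $C$ by $C\times\mathbb R$. ■

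We shall shorten representations by means of slices. Let $\tau=(\bar y,z)=\sum_{i=1}^N[y^i,u_i]$ with $y^i\in C^*\setminus\{0\}$ and $u_i\in\mathcal U$. Put

$$\Lambda:=\Big\{\lambda\in\mathbb R^N_+:\sum_i\lambda_iy^i=\bar y\Big\},\qquad K:=\Big\{\sum_i\lambda_i\,y^i\otimes u_i':\lambda\in\Lambda,\ u_i'\in\mathcal U\Big\}. \tag{2}$$

The set $K$ is convex, weakly compact and contains $z$. Suppose that $z'=\sum_i\lambda_iy^i\otimes u_i'$ maximizes some $b\in(Z^*)^m$ over $K$. Then $\lambda$ maximizes $\sum_i\lambda_ih(b\cdot y^i)$ over $\Lambda$. By linear programming duality, there is $a\in\mathbb R^m$ with

$$u_i'\in\mathcal U(b\cdot y^i)\quad\text{and}\quad h(b\cdot y^i)=\langle a,y^i\rangle\qquad\text{whenever }\lambda_i>0. \tag{3}$$

Finally, let $Z=L^1[0,1]$ and $Z^*=L^\infty[0,1]$. We regard functions as random variables and write $\mathbb E$ for the integral. An uncertainty set is *(rearrangement-)invariant* if, together with $u$, it contains every function with the same law as $u$. Such a set has three standard properties.

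(R1) The value $h(w)$ depends only on the law of $w$.

(R2) If the law of $w$ has no atoms, every element of $\mathcal U(w)$ has the form $\psi(w)$ with $\psi$ nondecreasing. Moreover, $\psi(w')\in\mathcal U(w')$ for every $w'$ with the same law as $w$.

(R3) If $w_j\to w$ almost everywhere and $\sup_j\|w_j\|_\infty<\infty$, then $h(w_j)\to h(w)$.

The first two follow from the Hardy–Littlewood inequality [9, Appendix A.3]: $\mathbb E[wu]$ is at most the integral of the product of the two quantile functions, with equality exactly for comonotone pairs. The third follows from the uniform integrability of weakly compact subsets of $L^1$.

## 3 A Moment Condition for Robust Duality

In this section $\mathcal U\subseteq L^1[0,1]$ is an invariant uncertainty set. For an integer $q\ge1$, consider the *moment condition*

$$(MC_q)\qquad w,w'\in L^\infty,\quad \mathbb Ew^j=\mathbb E(w')^j\ \ (j=1,\dots,q)\quad\Longrightarrow\quad h(w)=h(w').$$

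The *moment order* $q(\mathcal U)$ is the least $q$ for which $(MC_q)$ holds, and $\infty$ if there is none.

We first express $(MC_q)$ in terms of maximizers. For $n\ge2$, let $s$ be uniformly distributed on the Euclidean unit ball of $\mathbb R^n$, and let $\xi$ be its first coordinate. Call $w$ *$n$-regular* if it has the law of $v+\delta\xi$, where $\delta>0$, $v$ is independent of $s$, and the law of $v$ has a compact interval (possibly a point) as its support. Such a $w$ has a density. Since polynomials that agree on an interval coincide, we also have the following gluing property.

(G) If, for almost every value of $v$, a function $\psi$ agrees almost everywhere on $(v-\delta,v+\delta)$ with a polynomial of degree at most $d$, then $\psi(w)$ is a polynomial in $w$ of degree at most $d$.

**Lemma 3** *Let $q\ge1$ and $n\ge2$.*

(a) *If $(MC_q)$ holds and the law of $w\in L^\infty$ has no atoms, every element of $\mathcal U(w)$ is a polynomial in $w$ of degree at most $q-1$.*

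(b) *If, for every $n$-regular $w$, the set $\mathcal U(w)$ contains a polynomial in $w$ of degree at most $q-1$, then $(MC_q)$ holds.*

**Proof.** (a) Let $u\in\mathcal U(w)$ and $V:=\operatorname{span}\{1,w,\dots,w^{q-1}\}$. Let $\eta\in L^\infty$ be orthogonal to $V$, and consider

$$\mathbb R\times V\ni(t,p)\mapsto\big(\mathbb E(w+t\eta+p)^j\big)_{j=1}^q.$$

At the origin, the derivative in $t$ vanishes. The derivative in $p$ is invertible, because the Gram matrix of $1,\dots,w^{q-1}$ is. The implicit function theorem gives $p_t=o(t)$ such that $w+t\eta+p_t$ has the same first $q$ moments as $w$. Then

$$h(w)=h(w+t\eta+p_t)\ge h(w)+t\,\mathbb E[\eta u]+o(t)$$

for small $t$ of either sign, so $\mathbb E[\eta u]=0$. As $V$ is closed in $L^1$, we get $u\in V$.

(b) Let $\nu_0,\nu_1$ be laws on a nondegenerate compact interval $I$ with the same first $q$ moments. Let $\nu$ be the uniform law on $I$. Fix $\delta\in(0,1)$, let $\gamma$ be the law of $\delta\xi$, and put

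$$\mu_t:=\big((1-\delta)((1-t)\nu_0+t\nu_1)+\delta\nu\big)*\gamma,\qquad 0\le t\le1.$$

The quantile functions $w_t$ of these laws are $n$-regular and share their first $q$ moments. Also $\mu_t\ge\delta\rho$, where $\rho:=\nu*\gamma$, and all these laws have support $J:=I+[-\delta,\delta]$.

The distribution functions of $\mu_t$ and $\mu_r$ differ by at most $|t-r|$. Hence $\|w_t-w_r\|_1\le|J|\,|t-r|$. Moreover, for each $x\in(0,1)$, the interval between $w_t(x)$ and $w_r(x)$ has $\rho$-measure at most $|t-r|/\delta$. Since $\rho$ has support $J$, it follows that $\|w_t-w_r\|_\infty\to0$ uniformly as $|t-r|\to0$. Consequently,

$$\|w_t-w_r\|_2^2=o(|t-r|). \tag{4}$$

Choose polynomials $\psi_r$ of degree at most $q-1$ with $\psi_r(w_r)\in\mathcal U(w_r)$. Since $\delta\int|\psi_r|\,d\rho\le\sup_{u\in\mathcal U}\|u\|_1$, their coefficients are bounded. So $|\psi_r'|\le M$ on $J$, with $M$ independent of $r$. A primitive $\Psi_r$ of $\psi_r$ has degree at most $q$, whence $\mathbb E\Psi_r(w_t)=\mathbb E\Psi_r(w_r)$. Taylor's formula now yields

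$$h(w_t)-h(w_r)\ge\mathbb E[\psi_r(w_r)(w_t-w_r)]\ge-\tfrac M2\|w_t-w_r\|_2^2.$$

Exchanging $t$ and $r$ and using (4), we see that $t\mapsto h(w_t)$ has derivative zero. Thus $h(w_0)=h(w_1)$. As $\delta\to0$, the functions $w_0,w_1$ converge boundedly almost everywhere to the quantile functions of $\nu_0,\nu_1$. Properties (R3) and (R1) give $(MC_q)$. ■

Lemma 3(a) says nothing about functionals with atoms, such as $w=0$. The next lemma allows us to avoid them.

**Lemma 4** *Let $z$ and $K$ be as in (2). Then $z$ lies in the weak closure of the set of points that maximize over $K$ some $b\in(L^\infty)^m$ whose law has a density on $\mathbb R^m$.*

**Proof.** Fix $\zeta\in(L^\infty)^m$ whose law has a density. Let $D_j$ be the conditional expectation with respect to the dyadic intervals of length $2^{-j}$. Let $z_j$ maximize over $K$ the weakly continuous concave function

$$z'\mapsto \tfrac1j\langle\zeta,z'\rangle-\tfrac12\|D_j(z'-z)\|_2^2.$$

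By first-order optimality, $z_j$ maximizes $b:=\zeta/j-D_j(z_j-z)$ over $K$. The law of $b$ has a density, since $b-\zeta/j$ takes finitely many values.

Comparison with $z'=z$ shows that $\|D_j(z_j-z)\|_2\to0$. Hence $D_l(z_j-z)\to0$ for each fixed $l$. So $z$ is the only weak cluster point of $(z_j)$ in the weakly compact set $K$. ■

We can now prove that the moment condition is sufficient.

**Theorem 5** *If $(MC_q)$ holds, then $\kappa_m(\mathcal U)\le\binom{m+q}{q}+m-1$ for every $m$.*

**Proof.** Let $k$ be the stated number, and let $\tau=(\bar y,z)\in T_N$ be nonzero. We must show that $\tau\in T_k$. Since $T_k$ is weakly closed, Lemma 4 reduces this to points $(\bar y,z')=\sum_i\lambda_i[y^i,u_i']$ that satisfy (3) for some $b$ with a density. Discard the terms with $\lambda_i=0$.

Each $b\cdot y^i$ has a density. By Lemma 3(a), $u_i'=\Psi_i'(b\cdot y^i)$ for a polynomial $\Psi_i$ of degree at most $q$. With $F_i(x):=\Psi_i(\langle x,y^i\rangle)$ for $x\in\mathbb R^m$, we have

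$$[y^i,u_i']=\big(y^i,(\nabla F_i)(b)\big).$$

Gradients of polynomials of degree at most $q$ on $\mathbb R^m$ form a space of dimension $\binom{m+q}q-1$. So all the vectors $[y^i,u_i']$ lie in a space of dimension at most $k$. Carathéodory's theorem for cones gives $(\bar y,z')\in T_k$. ■

For necessity we use the self-dual second-order cone $\mathcal L_{n+1}:=\{(t,r)\in\mathbb R\times\mathbb R^n:|r|\le t\}$. Given an $n$-regular $w$, realize the corresponding $v$ and $s$ on $[0,1]$ and put

$$w_\theta:=v+\delta\langle s,\theta\rangle,\qquad \theta\in\mathbb R^n,\ |\theta|=1.$$

Every $w_\theta$ has the law of $w$. If $\psi(w)\in\mathcal U(w)$, then $\theta\mapsto\psi(w_\theta)$ is continuous into $L^1$, as one sees by approximating $\psi$ by continuous functions. For a finite positive measure $\mu$ on the unit sphere we may therefore define

$$\tau_\mu:=\int[(1,\theta),\psi(w_\theta)]\,d\mu(\theta). \tag{5}$$

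This point belongs to $T$ whenever $(1,\theta)\in C^*$ for $\mu$-almost every $\theta$.

**Lemma 6** *Suppose that $w$ is $n$-regular and that $\mathcal U(w)$ contains no constant function. If $\tau_\mu=\sum_{l=1}^k[y^l,u_l]$ with $y^l\in\mathcal L_{n+1}$ and $u_l\in\mathcal U$, then every nonzero term has the form*

$$c_l[(1,\theta_l),\psi_l(w_{\theta_l})],\qquad c_l>0,\quad|\theta_l|=1,\quad\psi_l(w)\in\mathcal U(w).$$

**Proof.** Define $\varphi\in E^*$ by

$$\varphi([(t,r),u]):=t\,h(w)-\mathbb E\big[(tv+\delta\langle s,r\rangle)u\big].$$

For $u\in\mathcal U$, the affine function $r\mapsto\varphi([(1,r),u])$ is nonnegative on the unit sphere, hence on the ball. Since $\varphi(\tau_\mu)=0$, the functional $\varphi$ vanishes on each term.

Consider a term $c[(1,r),u]$ with $c>0$. If $|r|=1$, then $u\in\mathcal U(w_r)$ and (R2) applies. If $|r|<1$, the affine function vanishes identically. Then $u\in\mathcal U(w_\theta)\cap\mathcal U(w_{-\theta})$ for any unit vector $\theta$, so

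$$u=\psi_+(v+\delta\langle s,\theta\rangle)=\psi_-(v-\delta\langle s,\theta\rangle)$$

with $\psi_\pm$ nondecreasing. For almost every value of $v$, this forces $\psi_+$ to be constant on $(v-\delta,v+\delta)$. By (G), $u$ is constant, contrary to the assumption. ■

**Theorem 7** *Let $C=\mathcal L_3$, and let $\mu$ be the uniform probability measure on the unit circle.*

(a) *Suppose that $w$ is $2$-regular, $\mathcal U(w)$ contains no constant function, and $\psi(w)\in\mathcal U(w)$. If $\tau_\mu\in T_k$, then $\psi(w)$ is a polynomial in $w$ of degree at most $2k-2$.*

(b) *If $\kappa(\mathcal U,\mathcal L_3)\le k$, then $(MC_{2k-1})$ holds.*

**Proof.** (a) We first derive the form of the Logan–Shepp identity that we need. Let $p_j$ be the orthogonal polynomial of degree $j$ for the law of $\xi$, normalized by $p_j(1)=1$. Let $V_j$ consist of the polynomials on $\mathbb R^2$ of degree at most $j$ that are orthogonal, on the unit disc, to all polynomials of degree less than $j$. This space has dimension $j+1$, and its elements have the parity of $j$.

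For $P\in V_j$, the mean of $P$ over the chord $\langle s,\theta\rangle=x$ is a polynomial in $x$ of degree at most $j$. It is orthogonal, for the law of $\xi$, to all polynomials of degree less than $j$, and it tends to $P(\theta)$ as $x\to1$. It therefore equals $P(\theta)p_j(x)$. Hence, whenever $\phi(\xi)$ is integrable,

$$\mathbb E[P(s)\phi(\langle s,\theta\rangle)]=P(\theta)\,\mathbb E[p_j(\xi)\phi(\xi)]. \tag{6}$$

If $P$ vanishes on the circle, (6) makes it orthogonal to all powers of linear forms, so $P=0$. By parity, each $P\in V_j$ agrees on the circle with a homogeneous polynomial of degree $j$. Comparing dimensions, we see that every homogeneous polynomial of degree $j$ arises in this way.

Now let $\tau_\mu\in T_k$. By Lemma 6, allowing $c_l=0$, we have

$$\int\ell(\theta)\psi(w_\theta)\,d\mu(\theta)=\sum_{l=1}^kc_l\,\ell(\theta_l)\psi_l(w_{\theta_l}) \tag{7}$$

for every affine function $\ell$ on $\mathbb R^2$. Put $Q(\theta):=\prod_{l=1}^k\langle\theta,\theta_l^\perp\rangle^2$, where $\theta_l^\perp$ is a unit vector orthogonal to $\theta_l$.

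Fix $j\ge2k-1$. Take $\ell=1$ if $j$ is even, and $\ell=\langle\cdot,\theta_1^\perp\rangle$ if $j$ is odd. Multiplying $Q/\ell$ by a power of $|\theta|^2$ gives a homogeneous polynomial of degree $j$. So there is $P\in V_j$ with $\ell P=Q$ on the circle.

Multiply (7) by $\chi(v)P(s)$, with $\chi$ bounded and measurable, and take expectations. By (6) and $Q(\theta_l)=0$, we obtain

$$\Big(\int Q\,d\mu\Big)\ \mathbb E\big[\chi(v)\,p_j(\xi)\,\psi(v+\delta\xi)\big]=0.$$

The first factor is positive. Thus, for almost every value of $v$, the function $x\mapsto\psi(v+\delta x)$ is orthogonal to all $p_j$ with $j\ge2k-1$. A finite signed measure on $[-1,1]$ is determined by its moments, so this function is almost everywhere a polynomial of degree at most $2k-2$. Property (G) completes the proof of (a).

(b) By Proposition 1, $T=T_k$. For each $2$-regular $w$, either $\mathcal U(w)$ contains a constant or (a) applies. In both cases $\mathcal U(w)$ contains a polynomial in $w$ of degree at most $2k-2$. Lemma 3(b) gives $(MC_{2k-1})$. ■

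Our main theorem combines the two directions and identifies the growth of the scenario number.

**Theorem 8** *Let $\mathcal U\subseteq L^1[0,1]$ be an invariant uncertainty set that contains a nonconstant function. The assertions below are equivalent:*

(i) *$q(\mathcal U)<\infty$.*

(ii) *$\kappa_m(\mathcal U)<\infty$ for every $m$.*

(iii) *$\kappa(\mathcal U,\mathcal L_3)<\infty$.*

*When they hold, $q:=q(\mathcal U)$ is even and, for all $m\ge3$,*

$$\binom{m+q-2}{q}\le\kappa_m(\mathcal U)\le\binom{m+q}{q}+m-1.$$

*In particular, $\kappa_m(\mathcal U)=(1+o(1))\,m^q/q!$ as $m\to\infty$.*

**Proof.** The equivalences and the upper bound follow from Theorems 5 and 7. Condition $(MC_1)$ would make $h$ vanish on all functions of mean zero, so that $\mathcal U$ would consist of constants. Hence $q\ge2$.

Put $n:=m-1$. Since $(MC_{q-1})$ fails and $(MC_q)$ holds, Lemma 3 provides an $n$-regular $w$ such that

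$$\text{every element of }\mathcal U(w)\text{ is a polynomial in }w\text{ of degree exactly }q-1. \tag{8}$$

*The lower bound.* Let $N:=\binom{n+q-1}{q}$. Choose unit vectors $\theta_1,\dots,\theta_N$ for which the forms $\langle\cdot,\theta_i\rangle^q$ are linearly independent. Let $C^*$ be the cone generated by the vectors $(1,\theta_i)$. Fix $\psi(w)\in\mathcal U(w)$, and take for $\mu$ in (5) the counting measure on the $\theta_i$.

The only unit vectors in the convex hull of the $\theta_i$ are the $\theta_i$ themselves. If $\tau_\mu\in T_k$, Lemma 6 therefore gives indices $i(l)$ with

$$\sum_{i=1}^N\theta_i\,\psi(v+\delta\langle s,\theta_i\rangle)=\sum_{l=1}^kc_l\,\theta_{i(l)}\,\psi_l(v+\delta\langle s,\theta_{i(l)}\rangle).$$

For almost every value of $v$, this is an identity between polynomials in $s$. Take its homogeneous part of degree $q-1$ and form the scalar product with $s$. By (8), a nonzero multiple of $\sum_i\langle s,\theta_i\rangle^q$ is then a linear combination of the forms $\langle s,\theta_{i(l)}\rangle^q$. Every index must occur, so $k\ge N$.

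*The parity of $q$.* We may take $w$ to be its own quantile function. For $M>\|w\|_\infty$ and $0<\varepsilon\le\frac12$, mix the law of $w$ with the uniform law on $[-M,M]$, giving the latter weight $\varepsilon$. Let $w_{M,\varepsilon}$ be the quantile function of the mixture.

By Lemma 3(a) and (R2), there is a polynomial $\psi_{M,\varepsilon}$ of degree at most $q-1$, nondecreasing on $[-M,M]$, with $\psi_{M,\varepsilon}(w_{M,\varepsilon})\in\mathcal U(w_{M,\varepsilon})$. Its coefficients are bounded independently of $M$ and $\varepsilon$, because $\mathbb E|\psi_{M,\varepsilon}(w)|\le2\sup_{u\in\mathcal U}\|u\|_1$.

Let first $\varepsilon\to0$ and then $M\to\infty$ along subsequences. By (R3) and the closedness of $\mathcal U$, we obtain a polynomial $\psi_\infty$, nondecreasing on $\mathbb R$, with $\psi_\infty(w)\in\mathcal U(w)$. By (8) its degree is $q-1\ge1$, which must then be odd. ■

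If $\mathcal U$ consists of constants, it is a segment or a point, and (i)–(iii) hold trivially. The parity argument also shows that pointwise bounds are incompatible with a finite scenario number.

**Corollary 9** *Let $\mathcal U$ be as in Theorem 8. If there is $c\in\mathbb R$ such that $u\ge c$ almost everywhere for all $u\in\mathcal U$, then $\kappa(\mathcal U,\mathcal L_3)=\infty$. The same holds for an upper bound.*

**Proof.** Otherwise the polynomials $\psi_{M,\varepsilon}$ above satisfy the bound on $[-M,M]$, and $\psi_\infty$ satisfies it on $\mathbb R$. This is impossible for a polynomial of odd degree. ■

**Remark 1** Corollary 9 covers boxes, budget sets $\{u:|u|\le1,\ \mathbb E|u|\le\Gamma\}$ with $\Gamma>0$, and relative entropy balls of positive radius around the uniform density. For $r>0$, the set $\{u:\mathbb Eu=1,\ \|u-1\|_2\le r\}$ has moment order $2$, since its support function is the mean plus $r$ standard deviations. Adding the constraint $u\ge0$ makes its moment order infinite. Finite moment order is preserved by Minkowski sums and by convex hulls of finite unions.

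## 4 Norm Balls, Ellipsoids and Analytic Bodies

We now compute exact scenario numbers and then drop the invariance assumption. The lower bounds rest on an observation valid for every uncertainty set.

**Lemma 10** *Let $(a,b)\in E^*$ and $y^1,\dots,y^N\in\mathbb R^m$ satisfy $h(b\cdot y^i)=\langle a,y^i\rangle=1$ and $\mathcal U(b\cdot y^i)=\{u_i\}$. If the $u_i$ are distinct and the $[y^i,u_i]$ are linearly independent, then $\kappa_m(\mathcal U)\ge N$.*

**Proof.** Let $C^*$ be generated by the $y^i$, so that $a\in\operatorname{int}C$. For $y=\sum_ic_iy^i$ with $c_i\ge0$ and $u\in\mathcal U$, we have

$$\langle(a,-b),[y,u]\rangle=\sum_ic_i\big(1-\langle b\cdot y^i,u\rangle\big)\ge0.$$

Equality forces $u=u_i$ whenever $c_i>0$. The functional $(a,-b)$ vanishes at $\tau:=\sum_i[y^i,u_i]$. So each term in a representation of $\tau$ is a multiple of one $[y^i,u_i]$. By independence, at least $N$ terms are needed. ■

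For $1<p\le\infty$, let $\mathbb B_p$ be the unit ball of $L^p[0,1]$. It is an invariant uncertainty set in $L^1[0,1]$.

**Theorem 11** *Let $1<p\le\infty$ and $1/p+1/q=1$.*

(a) *If $q$ is an even integer and $m\ge3$, then*
$$\kappa_m(\mathbb B_p)=\binom{m+q-1}{q}-1.$$

(b) *Otherwise there is a single Slater program over $(\mathbb B_p,\mathcal L_3)$ with $\sup(ODP_k)<\inf(RP)$ for every $k$. In particular, $\kappa_m(\mathbb B_p)=\infty$ for all $m\ge3$.*

**Proof.** Here $h=\|\cdot\|_q$. If $w\ne0$ almost everywhere, the only element of $\mathcal U(w)$ is $\operatorname{sgn}(w)|w|^{q-1}/\|w\|_q^{q-1}$.

(b) Take $w=\xi$. The function $\operatorname{sgn}(x)|x|^{q-1}$ is not a polynomial on $(-1,1)$. By Theorem 7(a), the point $\tau_\mu\in T$ lies in no $T_k$. The program (1) with $\tau=\tau_\mu$ has the required property.

(a) Put $N:=\binom{m+q-1}q-1$. Let $a\in\mathbb R^m$, and let $b\in(L^\infty)^m$ have a density. Define

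$$\Gamma:=\{y:\|b\cdot y\|_q=\langle a,y\rangle=1\},\qquad \Pi(y):=\mathbb E(b\cdot y)^q-\langle a,y\rangle^q.$$

For $y\in\Gamma$, the maximizer of $b\cdot y$ is $u_y:=(b\cdot y)^{q-1}$, and

$$[y,u_y]=\big(\langle a,y\rangle^{q-1}y,\ y\otimes(b\cdot y)^{q-1}\big)=L(y^{\otimes q}). \tag{9}$$

Here $L$ is a linear map on the space of symmetric $q$-tensors, which has dimension $N+1$. It is injective. Indeed, if $\sum_ic_i(y^i)^{\otimes q}$ lies in its kernel, then the gradient of $\sum_ic_i\langle\cdot,y^i\rangle^q$ vanishes almost surely at $b$. It thus vanishes on a set of positive Lebesgue measure, hence identically.

The form $\Pi$ vanishes on $\Gamma$ and is positive on $a^\perp\setminus\{0\}$. So the tensors $y^{\otimes q}$, $y\in\Gamma$, lie in a hyperplane, and the vectors (9) span a space of dimension at most $N$. In the proof of Theorem 5, condition (3) shows that every remaining term is a positive multiple of such a vector. That proof therefore gives $\kappa_m(\mathbb B_p)\le N$.

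For the reverse inequality, let $b_j^0$ be $m^{1/q}$ times the characteristic function of $((j-1)/m,j/m)$, and let $a=(2,0,\dots,0)$. The form belonging to $(a,b^0)$ is

$$(1-2^q)y_1^q+y_2^q+\dots+y_m^q.$$

It changes sign, and its gradient has no zero in $\mathbb C^m\setminus\{0\}$. Both properties persist for the form $\Pi$ belonging to $b:=b^0+\varepsilon\zeta$, where $\zeta$ is as in Lemma 4 and $\varepsilon>0$ is small. This $b$ has a density.

Since $m\ge3$, two nonconstant factors of $\Pi$ would have a common nonzero complex zero, at which $\nabla\Pi$ would vanish. So $\Pi$ is irreducible. An irreducible real polynomial that changes sign divides every real polynomial vanishing on its real zero set [3, Theorem 4.5.1]. Every nonzero real zero of $\Pi$ is a multiple of a point of $\Gamma$. Hence the only forms of degree $q$ that vanish on $\Gamma$ are the multiples of $\Pi$.

It follows that there are $y^1,\dots,y^N\in\Gamma$ with linearly independent tensors $(y^i)^{\otimes q}$. By (9), the vectors $[y^i,u_{y^i}]$ are linearly independent. The $u_{y^i}$ are distinct, because $q-1$ is odd and $y\mapsto b\cdot y$ is injective. Lemma 10 gives $\kappa_m(\mathbb B_p)\ge N$. ■

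An *ellipsoid* is a continuous affine image of the closed unit ball of a separable Hilbert space. Let $\mathbb B_p^d$ be the unit ball of $\ell_p^d$. If $\mathcal U=-\mathcal U$, then $h$ is a seminorm on $Z^*$, and we denote the associated Banach space by $W$.

**Corollary 12** *Let $m\ge3$.*

(a) *For $1<p\le\infty$ one has $\sup_d\kappa(\mathbb B_p^d,C)=\kappa(\mathbb B_p,C)$. Thus $\kappa_m(\mathbb B_p^d)$ is bounded in $d$ if and only if the conjugate exponent of $p$ is an even integer.*

(b) *Every ellipsoid $\mathcal U$ satisfies $\kappa_m(\mathcal U)\le m(m+1)/2-1$.*

(c) *Every infinite-dimensional uncertainty set $\mathcal U=-\mathcal U$ satisfies $\kappa_m(\mathcal U)\ge m(m+1)/2-1$. If moreover $\kappa(\mathcal U,\mathcal L_3)<\infty$, then the supremum of the types of $W$ is $2$, the infimum $q$ of its cotypes is an even integer, and $\kappa_m(\mathcal U)\ge\binom{m+q-1}q-1$.*

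**Proof.** Ellipsoids are affine images of $\mathbb B_2$, and $\mathbb B_p^d$ is a linear image of $\mathbb B_p$. The sets $D_j\mathbb B_p\subseteq\mathbb B_p$ are linear copies of $\mathbb B_p^{2^j}$ and approximate $\mathbb B_p$ pointwise in $L^1$. So (a) and (b) follow from Lemma 2 and Theorem 11.

For (c), suppose that $\ell_r$, $1\le r<\infty$, is finitely representable in $W$, and let $p$ be conjugate to $r$. This means that for all $d$ and $\varepsilon\in(0,1)$ there are $w_1,\dots,w_d\in Z^*$ with

$$(1-\varepsilon)\|c\|_r\le h\Big(\sum_jc_jw_j\Big)\le\|c\|_r\qquad\forall c\in\mathbb R^d.$$

The image of $\mathcal U$ under $u\mapsto(\langle w_j,u\rangle)_j$ then lies between $(1-\varepsilon)\mathbb B_p^d$ and $\mathbb B_p^d$. By Lemma 2 and (a), $\kappa(\mathbb B_p,C)\le\kappa(\mathcal U,C)$ for every $C$.

In an infinite-dimensional Banach space, $\ell_r$ is finitely representable for $r=2$ (Dvoretzky), and for $r$ equal to the supremum of the types or the infimum of the cotypes (Maurey–Pisier); see [15]. If $\ell_\infty$ is finitely representable, so is $\ell_1$. All the claims now follow from Theorem 11. ■

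For analytic support functions there is again a full characterization, with polynomials in place of moments.

**Theorem 13** *Let $Z$ be separable, reflexive and infinite-dimensional, and let $\mathcal U\subseteq Z$ be closed, bounded and convex with $0\in\operatorname{int}\mathcal U$. Assume that $h$ is real analytic on $Z^*\setminus\{0\}$. The assertions below are equivalent:*

(i) *$\kappa_3(\mathcal U)<\infty$.*

(ii) *On some nonempty open subset of $Z^*$ one has $h=\Phi(P_1,\dots,P_r)$, with continuous polynomials $P_j$ and a function $\Phi$ of class $C^1$.*

(iii) *$\kappa_m(\mathcal U)$ is bounded by a polynomial in $m$.*

**Proof.** For $w\ne0$ we have $h(w)>0$ and $\mathcal U(w)=\{\nabla h(w)\}$. Let $\rho_m$ be the supremum of $\dim\operatorname{span}\nabla h(F\setminus\{0\})$ over all subspaces $F\subseteq Z^*$ of dimension at most $m$.

"(i) ⇒ (ii)." Suppose that points $w_i=\alpha_ib_1+\beta_ib_2$ have linearly independent gradients, and normalize them by $h(w_i)=1$. Lemma 10 applies with $y^i=(1,\alpha_i,\beta_i)$, $a=(1,0,0)$ and $b=(0,b_1,b_2)$. Hence $\rho_2\le\kappa_3(\mathcal U)<\infty$.

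Fix $w_0\ne0$ and expand $h(w_0+v)=\sum_jH_j(v)$ on a small ball, with $H_j$ a continuous homogeneous polynomial of degree $j$. The vectors $\nabla H_j(v)$, $j\ge1$, are the Taylor coefficients of $t\mapsto\nabla h(w_0+tv)$. So their span has dimension at most $\rho_2$.

Choose $v_0$ in the ball at which this dimension takes its largest value $r$, and choose $H_{j_1},\dots,H_{j_r}$ whose gradients form a basis of the span at $v_0$. By maximality they form a basis for all $v$ near $v_0$, and their span contains $\nabla h(w_0+v)$. Thus $(H_{j_1},\dots,H_{j_r})$ is a submersion near $v_0$, and $h(w_0+\cdot)$ has zero derivative along its fibres. The implicit function theorem gives (ii).

"(ii) ⇒ (iii)." Let the $P_j$ have degree at most $d\ge1$. Enlarge a subspace of dimension at most $m$ to a subspace $F$ of dimension $m+1$ that meets the open set in (ii). On the intersection, $\nabla h$ takes its values in

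$$V:=\operatorname{span}\{\nabla P_j(w):w\in F,\ j\le r\},\qquad\dim V\le r\tbinom{m+d}{d-1}.$$

Since $F\setminus\{0\}$ is connected, analyticity gives $\nabla h(F\setminus\{0\})\subseteq V$. So $\rho_m$ grows at most polynomially. As $\kappa_1(\mathcal U)=1$, it remains to prove that

$$\kappa_m(\mathcal U)\le\kappa_{m-1}(\mathcal U)+m(\rho_m+1),\qquad m\ge2. \tag{10}$$

Take $\tau=(\bar y,z)$ and $K$ as in (2). If the $y^i$ do not span $\mathbb R^m$, then $\kappa_{m-1}(\mathcal U)$ terms suffice. Otherwise $K$ is bounded and has nonempty interior. Every weak neighbourhood of $z$ contains a line through $z$, so it meets the boundary of $K$. Since the cones $T_k$ are weakly closed, we need only treat $(\bar y,z')$ with $z'$ on this boundary.

Such a $z'$ maximizes some $b\ne0$ over $K$, so (3) holds. The terms with $b\cdot y^i\ne0$ and $\lambda_i>0$ have $u_i'=\nabla h(b\cdot y^i)$. They lie in a space of dimension at most $m(\rho_m+1)$, and Carathéodory's theorem reduces them to that many. The other nonzero terms have $y^i$ in a proper subspace of $\mathbb R^m$, so they can be replaced by $\kappa_{m-1}(\mathcal U)$ terms. This proves (10).

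The implication "(iii) ⇒ (i)" is immediate. ■

## 5 Best Approximation under Coupled Data Uncertainty

Let $\mathcal V\subseteq L^2[0,1]^m\times\mathbb R^m$ be nonempty, closed, bounded and convex. Consider

$$(BA)\qquad\min_{x\in L^2[0,1]}\Big\{\tfrac12\|x\|^2:\big(\langle a_j,x\rangle-\beta_j\big)_{j=1}^m\in-C\ \ \forall(a,\beta)\in\mathcal V\Big\}.$$

If it is feasible, it has a unique solution $\bar x$. Its dual with $k$ scenarios is

$$(BD_k)\qquad\sup_{(a^i,\beta^i)\in\mathcal V,\ y^i\in C^*}\Big\{-\frac12\Big\|\sum_{i=1}^ka^i\cdot y^i\Big\|^2-\sum_{i=1}^k\langle y^i,\beta^i\rangle\Big\}.$$

When $C=\mathbb R^m_+$ and $\mathcal V$ is a product of compact convex sets, one for each pair $(a_j,\beta_j)$, Slater's condition gives duality with $k=1$ [4, Section 4]. For coupled data and general cones we obtain the following.

**Theorem 14** *Let $m\ge3$ and $k=m(m+1)/2-1$.*

(a) *If $\mathcal V$ is an ellipsoid and $(BA)$ satisfies Slater's condition, then $\min(BA)=\max(BD_k)$. Every dual solution satisfies $\bar x=-\sum_{i=1}^ka^i\cdot y^i$.*

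(b) *There are a cone $C$ and a norm-compact ellipsoid $\mathcal V$ for which Slater's condition holds and $\sup(BD_{k-1})<\min(BA)$.*

(c) *For $C=\mathcal L_3$ there is a norm-compact convex set $\mathcal V$ for which Slater's condition holds and $\sup(BD_l)<\min(BA)$ for every $l$.*

**Proof.** The equality in (a) is Corollary 12(b). For a dual solution, the Lagrangian at $\bar x$ is at most $\frac12\|\bar x\|^2$, which is its minimum value. So $\bar x$ is its unique minimizer, and this gives the formula.

For (b) and (c), replace $x$ by $x+R\tau$ in (1). The result has the form $(BA)$, with

$$a_j=R[e_j,u],\qquad\beta_j=-\langle a_j,R\tau\rangle,\qquad u\in\mathcal U,$$

where $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$. The data set is a continuous affine image of $\mathcal U$, and it is norm-compact because $R$ is compact. For (b), take $\mathcal U=\mathbb B_2$, together with a cone and a point $\tau\in T\setminus T_{k-1}$ supplied by Theorem 11(a). For (c), take $\mathcal U=\mathbb B_3$ and the point $\tau_\mu$ from the proof of Theorem 11(b). ■

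## References

[1] R.J. Aliaga, S. Dantas, J. Guerrero-Viu, M. Jung, Ó. Roldán (2026): *Integral representations of projective norm-attaining tensors*, arXiv:2602.23796.

[2] A. Beck, A. Ben-Tal (2009): *Duality in robust optimization: primal worst equals dual best*, Operations Research Letters 37, 1–6.

[3] J. Bochnak, M. Coste, M.-F. Roy (1998): *Real Algebraic Geometry*, Springer-Verlag, Berlin.

[4] R.I. Boţ, V. Jeyakumar, G.Y. Li (2013): *Robust duality in parametric convex optimization*, Set-Valued and Variational Analysis 21, 177–189.

[5] S. Dantas, M. Jung, Ó. Roldán, A. Rueda Zoca (2022): *Norm-attaining tensors and nuclear operators*, Mediterranean Journal of Mathematics 19, Article 38.

[6] F. Delbaen, H. Jarchow, A. Pełczyński (1998): *Subspaces of $L_p$ isometric to subspaces of $\ell_p$*, Positivity 2, 339–367.

[7] N. Dinh, M.A. Goberna, M.A. López, M. Volle (2018): *Characterizations of robust and stable duality for linearly perturbed uncertain optimization problems*, arXiv:1803.04673.

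[8] K. Fan (1953): *Minimax theorems*, Proceedings of the National Academy of Sciences of the USA 39, 42–47.

[9] H. Föllmer, A. Schied (2011): *Stochastic Finance: An Introduction in Discrete Time*, third edition, De Gruyter, Berlin.

[10] L.C. García-Lirola, J. Guerrero-Viu (2026): *Functions in $L_1(\mu,Y)$ with optimal tensor representations*, arXiv:2607.02263.

[11] M. Han, S.K. Kim, M. Martín, A. Rueda Zoca (2026): *Projective norm-attainments and their implications*, arXiv:2607.28054.

[12] V. Jeyakumar, G. Li (2010): *Strong duality in robust convex programming: complete characterizations*, SIAM Journal on Optimization 20, 3384–3407.

[13] V.L. Levin (1969): *Application of E. Helly's theorem to convex programming, problems of best approximation and related questions*, Mathematics of the USSR-Sbornik 8, 235–247.

[14] B.F. Logan, L.A. Shepp (1975): *Optimal reconstruction of a function from its projections*, Duke Mathematical Journal 42, 645–659.

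[15] V.D. Milman, G. Schechtman (1986): *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Mathematics, Vol. 1200, Springer-Verlag, Berlin.

[16] A. Pełczyński, N. Tomczak-Jaegermann (1988): *On the length of faithful nuclear representations of finite rank operators*, Mathematika 35, 126–143.

[17] X. Zhang, S. Grammatico, G. Schildbach, P. Goulart, J. Lygeros (2015): *On the sample size of random convex programs with structured dependence on the uncertainty*, Automatica 60, 182–188.

[18] J. Zhen, D. Kuhn, W. Wiesemann (2021): *A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle*, arXiv:2105.00760.
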